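# A Short Convergence Proof for Fully Decentralized Actor-Critic with Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two actor-critic algorithms of Zhang, Yang, Liu, Zhang and Başar (2018), in which agents with private rewards share linear critics over a random network. The main theorem of that work says that, under a given policy, every agent's critic converges almost surely to the temporal-difference solution for the network-wide reward. We prove this theorem for both algorithms, under weaker assumptions, from three short lemmas. The proof uses no ODE method, no Poisson equation and no separate stability theorem.

The same lemmas show that the critics stay bounded and track their targets while the actor runs, from which we derive the actor's limiting ODE. The further claim that the actor always reaches an asymptotically stable equilibrium is false as printed. We give counterexamples and prove a corrected statement.

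## 1 Introduction

An actor-critic method controls a Markov decision process through two updates: a critic evaluates the current policy, and an actor uses that evaluation to improve it. When several agents cooperate and their rewards are private, no agent can perform the evaluation alone. Zhang et al. (2018), cited below as [Z], let each agent take a temporal-difference (TD) step on its own reward and then average its critic with those of its neighbors. They show that every agent thereby learns the critic of the averaged reward.

Three features make this theorem delicate. The samples are Markovian, the critics are not projected, and the random weights preserve the network average only in expectation. The proof in [Z] first extends the stability theorem of Borkar and Meyn (2000) to consensus iterations, using rescaled trajectories and five lemmas. It then proves consensus on events where the iterates are bounded, and finally invokes an ODE theorem for Markov noise.

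In this work, we start from consensus. The disagreement between agents obeys a closed contracting recursion, so it vanishes whether or not the iterates are bounded. The network average obeys a linear recursion whose noise can be removed by a change of variables. Boundedness and convergence then follow from one scalar inequality.

**Main Contribution.** First, we prove the critic theorems [Z, Theorems 4.6 and 4.10] in full, by a single argument (§5.1). Its only outside ingredients are the convergence of $L^2$-bounded martingales and of finite irreducible aperiodic Markov chains. It does not need the lower bound on the weights or the condition on successive stepsizes assumed in [Z].

Second, we prove stability and tracking for a moving policy. The actor analysis requires this, whereas the stability proof in [Z, Appendix A] treats a given policy.

Third, we correct the actor theorems [Z, Theorems 4.7 and 4.11]. They rest on a version of the Kushner–Clark lemma that omits two hypotheses, namely regularity of the constraint set and recurrence to a domain of attraction. We refute the printed statements and prove them with these hypotheses restored.

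**Related Work.** The closest predecessor of [Z] is Bianchi et al. (2013), who treat the same kind of random weights without Markovian samples. Later, Doan et al. (2019) and Sun et al. (2019) bounded the disagreement of distributed TD separately from its average, for doubly stochastic weights. Our Lemma 5.2 adapts their observation to random weights. Lin et al. (2021) allow row stochastic weights, under uniform connectivity, monotone stepsizes and a convergent absolute probability sequence. These results do not cover the assumptions of [Z]. For a single agent, recent almost sure analyses avoid the ODE method by using skeleton iterates (Qian et al., 2024; S. Zhang, 2025) or a Poisson equation (Liu et al., 2026). We need neither device.

Our other tools are also classical. Sample-path treatments of linear stochastic approximation appear in Walk and Zsidó (1989) and Kouritzin (1996). Lemma 5.1 is a result of that type, proved with the near-identity substitution of Harris and Lutz (1974). Its noise condition is among those compared by Wang et al. (1996). Conditioning at a lag is standard (McLeish, 1975; Srikant and Ying, 2019). Positivity of the average-reward TD matrix goes back to Tsitsiklis and Van Roy (1999), and its expression as a Dirichlet form appears in Ollivier (2018) and Liu and Olshevsky (2020). The passage to the actor's ODE follows the compactness argument of Kushner and Clark (1978).

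For coupled iterations, Konda and Tsitsiklis (2003) slow the actor when the critic is large. Singh et al. (2026) assume a bounded fast iterate or project it. Mahadevan et al. (2026) prove two-time-scale stability by rescaling, for a noise chain with one fixed stationary law. We instead apply the Dirichlet identity along the sample path, before taking expectations. This step and the way the tools are combined are what the present proof adds.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A bar denotes an average over the $N$ agents, and $\Pi=I-\mathbb 1\mathbb 1^\top/N$. For a possibly nonsymmetric matrix $M$, the relation $M\succeq\kappa$ means $x^\top Mx\ge\kappa\|x\|^2$ for all $x$. The letter $c$ denotes deterministic constants.

**Roadmap.** The model and algorithms are recalled in §2 and §3. The theorems are stated in §4 and proved in §5. Appendix A contains the counterexamples.

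## 2 Background

The agents share a finite state space $\mathcal S$ and act in a finite joint action space $\mathcal A=\prod_i\mathcal A^i$. The joint policy is $\pi_\theta(s,a)=\prod_i\pi^i_{\theta^i}(s,a^i)$, where $\theta\in\Theta=\prod_i\Theta^i$ and each $\Theta^i$ is compact. At time $t$, the agents communicate through a random weight matrix $C_t=[c_t(i,j)]$, supported on the current network.

Put $Y_t=(s_t,a_t)$. Let $\mathcal F_t$ contain the states, actions and rewards up to time $t$ and the weights up to time $t-1$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the next state has law $P(\cdot\mid Y_t)$, and the reward $r^i_{t+1}$ of agent $i$ has mean $R^i(Y_t)$. We take the initial values to be deterministic, since we may condition on them.

**Assumption 2.1.** Each $\pi^i_{\theta^i}(s,a^i)$ is positive and continuously differentiable on a neighborhood of $\Theta^i$. For every $\theta\in\Theta$, the state chain under $\pi_\theta$ is irreducible and aperiodic.

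The state-action chain has kernel $P_\theta(y,y')=P(s'\mid y)\pi_\theta(s',a')$, where $y'=(s',a')$. Since $\pi_\theta>0$, it is also irreducible and aperiodic. Let $\nu_\theta$ be its stationary law, and let $\mathbb E^\theta$ denote expectation over a stationary transition $(Y,Y')\sim\nu_\theta(y)P_\theta(y,y')$. The network-wide return is $J(\theta)=\mathbb E^\theta\bar R(Y)$.

## 3 Actor-Critic Algorithms with Networked Agents

Algorithm 1 of [Z] maintains critic variables $(\mu^i,\omega^i)$, and Algorithm 2 maintains $(\mu^i,v^i,\lambda^i)$. We call each of $\mu,\omega,v,\lambda$ a *block*. With linear function approximation, a block $x$ is updated by

$$
x^i_{t+1}=\sum_j c_t(i,j)\big[x^j_t+\beta_t(b^j_t-H_tx^j_t)\big].\tag{3.1}
$$

Here $H_t=H(Y_t,Y_{t+1})$ and $b^i_t=b(r^i_{t+1},\mu^i_t,Y_t)$ are given by the table below, in which $\phi,\varphi,f$ are feature vectors.

| Block | $H(y,y')$ | $b(r,\mu,y)$ |
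|---|---|---|
| $\mu$ | $1$ | $r$ |
| $\omega$ | $\phi(y)[\phi(y)-\phi(y')]^\top$ | $(r-\mu)\phi(y)$ |
| $v$ | $\varphi(s)[\varphi(s)-\varphi(s')]^\top$ | $(r-\mu)\varphi(s)$ |
| $\lambda$ | $f(y)f(y)^\top$ | $rf(y)$ |

The one exception is that Algorithm 1 does not communicate $\mu$, so that block uses $I$ in place of $C_t$. All other blocks are called *shared*.

The actor step is $\theta^i_{t+1}=\Gamma^i(\theta^i_t+\alpha_tg^i_t)$. With $\psi^i_t=\nabla_{\theta^i}\log\pi^i_{\theta^i_t}(s_t,a^i_t)$, the two algorithms use, respectively,

$$
\begin{aligned}
g^i_t&=\Big[\phi(Y_t)^\top\omega^i_t-\sum_{a^i}\pi^i_{\theta^i_t}(s_t,a^i)\,\phi(s_t,a^i,a_t^{-i})^\top\omega^i_t\Big]\psi^i_t,\\
g^i_t&=\big[f(Y_t)^\top\lambda^i_t-\mu^i_t+(\varphi(s_{t+1})-\varphi(s_t))^\top v^i_t\big]\psi^i_t.
\end{aligned}\tag{3.2}
$$

The action $a_{t+1}$ is drawn from $\pi_{\theta_t}(s_{t+1},\cdot)$ in Algorithm 1 and from $\pi_{\theta_{t+1}}(s_{t+1},\cdot)$ in Algorithm 2. We write $g_t$ and $\Gamma$ for the stacked directions and projections.

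## 4 Theoretical Results

We list the assumptions in the order used in [Z], keeping only the parts we need.

**Assumption 4.1.** Each $\Gamma^i$ is a measurable nearest-point projection onto $\Theta^i$.

**Assumption 4.2.** The rewards are bounded by a deterministic constant.

**Assumption 4.3.** For some $\rho<1$ and all $t$:

(a.1) $C_t$ is nonnegative, $C_t\mathbb 1=\mathbb 1$, and $\mathbb 1^\top\mathbb E_tC_t=\mathbb 1^\top$.

(a.2) $\|\mathbb E_t[C_t^\top\Pi C_t]\|\le\rho$.

(a.3) For each $i$, $C_t$ and $r^i_{t+1}$ are independent given $\mathcal F_t$.

In [Z] these expectations are written without conditioning, but they are used conditionally and with a single $\rho$; see its (5.7). The conditioning matters. If an agent $j$ is drawn uniformly once and everyone copies $j$ forever, the unconditional conditions hold, yet only the rewards of $j$ are learned.

**Assumption 4.4.** The coordinates of each of $\phi,\varphi,f$ are linearly independent functions. The constant function $1$ is in the span of neither the coordinates of $\phi$ nor those of $\varphi$.

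**Assumption 4.5.** The stepsizes are positive and deterministic, and:

(a) $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$.

(b) $\sum_t\alpha_t=\infty$, $\alpha_t=o(\beta_t)$, and $\beta_{t+1}/\beta_t\to1$.

### 4.1 Convergence of the Critics

For each block, define

$$
H_\theta=\mathbb E^\theta H(Y,Y'),\qquad b_\theta=\mathbb E^\theta b(\bar R(Y),J(\theta),Y).
$$

**Theorem 4.6.** *Let $\theta_t\equiv\theta$, and let Assumptions 2.1, 4.2–4.4 and 4.5(a) hold. For every block of either algorithm, the equation $H_\theta x=b_\theta$ has a unique solution $x_\theta$, and $\bar x_t\to x_\theta$ almost surely. If the block is shared, then $x^i_t\to x_\theta$ almost surely for every agent $i$.*

For the block $\mu$, the solution is $J(\theta)$. For $\omega$, the equation reads

$$
\mathbb E^\theta\Big[\phi(Y)\big(\bar R(Y)-J(\theta)+\phi(Y')^\top\omega_\theta-\phi(Y)^\top\omega_\theta\big)\Big]=0,
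$$

which is the projected Bellman equation (4.2) of [Z]. The equations for $v$ and $\lambda$ are those in its (4.8). Thus Theorem 4.6 contains [Z, Theorems 4.6 and 4.10].

### 4.2 Convergence of the Actors

Let $g(\theta,y,y')$ be the direction (3.2) with each local critic variable replaced by its target $x_\theta$, and put $h(\theta)=\mathbb E^\theta g(\theta,Y,Y')$. The ODEs (4.6) and (4.10) of [Z] are

$$
\dot\theta=\lim_{\delta\downarrow0}\frac{\Gamma(\theta+\delta h(\theta))-\theta}{\delta}.\tag{4.1}
$$

A solution is an absolutely continuous path in $\Theta$ satisfying (4.1) almost everywhere. The *basin* of a compact set $\mathcal K$ consists of the points from which every solution approaches $\mathcal K$. The set is *asymptotically stable* if it is Lyapunov stable and its basin contains a neighborhood of it in $\Theta$.

To compare the iterates with (4.1), place $\theta_t$ at time $\sum_{k<t}\alpha_k$ and interpolate linearly to obtain $\theta(\cdot)$. A *limit path* is a locally uniform limit of $\theta(\tau_k+\cdot)$ with $\tau_k\to\infty$.

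Call $z$ a *normal* at $\theta$ if $\theta$ is a nearest point of $\Theta$ to $\theta+\delta z$ for some $\delta>0$. Call $w$ a *tangent* at $\theta$ if $w=\lim_k(p_k-\theta)/\delta_k$ with $p_k\in\Theta$ and $\delta_k\downarrow0$. The set $\Theta$ is *regular* if $\limsup_k z_k^\top w\le0$ whenever $w$ is a tangent at $\theta$ and the $z_k$ are bounded normals at points tending to $\theta$.

This is Clarke regularity. It holds for convex sets, for sets defined by finitely many $C^1$ inequalities with linearly independent active gradients, and for products of these (Rockafellar and Wets, 1998, Chapter 6). The second class is the setting of Kushner and Clark (1978).

**Theorem 4.7.** *Under Assumptions 2.1 and 4.1–4.5, the following hold almost surely for either algorithm.*

*(i) All critic variables are bounded, $\bar\mu_t-J(\theta_t)\to0$, and $x^i_t-x_{\theta_t}\to0$ for every shared block and every agent.*

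*(ii) For every $T>0$,*

$$
\lim_{t\to\infty}\ \sup\Big\{\Big\|\sum_{k=t}^{l}\alpha_k\big(g_k-h(\theta_k)\big)\Big\|:\ \sum_{k=t}^{l}\alpha_k\le T\Big\}=0.
$$

*If $\Theta$ is regular, then also:*

*(iii) Every sequence $\tau_k\to\infty$ has a subsequence that yields a limit path, and every limit path solves (4.1).*

*(iv) The iterates $\theta_t$ converge to a compact asymptotically stable set if and only if they have a cluster point in its basin.*

For a single equilibrium, (iv) identifies exactly the sample paths on which the conclusion of [Z, Theorems 4.7 and 4.11] holds. Appendix A shows that these paths can have probability zero. For irregular compact sets we claim only (i) and (ii).

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.6

For sequences of vectors or matrices, write $u_t\approx\hat u_t$ if

$$
\beta_t(u_t-\hat u_t)=U_t-U_{t+1}+o(\beta_t)\quad\text{for some }U_t\to0.
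$$

This is an equivalence relation compatible with addition. It holds if $u_t-\hat u_t\to0$. It also holds if $\sum_t\beta_t(u_t-\hat u_t)$ converges, with $U_t$ the tail of the series.

The first lemma is deterministic and does not assume bounded iterates.

**Lemma 5.1.** *Let $e_{t+1}=e_t+\beta_t(u_t-H_te_t)$. Suppose that $u_t\approx\hat u_t$ and $H_t\approx\hat H_t$, that $H_t,\hat H_t,\hat u_t$ are bounded, and that $\hat H_t\succeq\kappa>0$ for large $t$. Then*

$$
\limsup_t\|e_t\|\le\kappa^{-1}\limsup_t\|\hat u_t\|.
$$

*Proof.* Let $U_t\to0$ and $G_t\to0$ witness the two relations. Put $p_t=e_t+U_t$ and $q_t=(I-G_t)p_t$. Then $p_{t+1}-p_t=\beta_t(\hat u_t-H_tp_t)+o(\beta_t)$, and so

$$
\begin{aligned}
q_{t+1}-q_t&=(I-G_{t+1})(p_{t+1}-p_t)+(G_t-G_{t+1})p_t\\
&=\beta_t(\hat u_t-\hat H_tp_t)+o(\beta_t)(1+\|p_t\|).
\end{aligned}
$$

We have $p_t=(I+o(1))q_t$ and $\|I-\beta_t\hat H_t\|\le1-\kappa\beta_t+O(\beta_t^2)$. Hence, for any $\kappa'\in(0,\kappa)$, any $L>\limsup_t\|\hat u_t\|$, and all large $t$,

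$$
\|q_{t+1}\|-L/\kappa'\le(1-\kappa'\beta_t)\big(\|q_t\|-L/\kappa'\big).
$$

Since $\sum_t\beta_t=\infty$, we get $\limsup_t\|e_t\|=\limsup_t\|q_t\|\le L/\kappa'$. ∎

The second lemma removes the network. It holds whether or not the policy is fixed.

**Lemma 5.2.** *Almost surely, $x^i_t-\bar x_t\to0$ for every shared block, and every block satisfies*

$$
\bar x_{t+1}=\bar x_t+\beta_t(u_t-H_t\bar x_t)\quad\text{with }u_t\approx\bar b_t.\tag{5.1}
$$

*Proof.* For the unshared block, (5.1) holds with $u_t=\bar b_t$, so consider a shared block. Once $\beta_t\le1$, each $\mu^i_{t+1}$ is a convex combination of earlier values and rewards. Thus $\mu^i_t$, $b^i_t$ and $H_t$ are bounded by a deterministic constant.

Let $X_t$ and $B_t$ have rows $(x^i_t)^\top$ and $(b^i_t)^\top$, and put $Z_t=\Pi X_t$. Since $C_t\mathbb 1=\mathbb 1$, the update (3.1) reads

$$
X_{t+1}=\mathbb 1(\bar x_t-\beta_tH_t\bar x_t)^\top+C_t\big(Z_t+\beta_tB_t-\beta_tZ_tH_t^\top\big).\tag{5.2}
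$$

Multiplication by $\Pi$ annihilates the first term. By (a.2), $\zeta_t=(\mathbb E\|Z_t\|_F^2)^{1/2}$ therefore satisfies

$$
\zeta_{t+1}\le(\sqrt\rho+c\beta_t)\zeta_t+c\beta_t.
$$

Fix $\sigma\in(\sqrt\rho,1)$. For large $t$, convexity of the square gives $\zeta_{t+1}^2\le\sigma\zeta_t^2+c^2\beta_t^2/(1-\sigma)$. Summing yields $\sum_t\zeta_t^2<\infty$, so $Z_t\to0$ almost surely.

Now average the rows of (5.2). With $d_t=(C_t^\top\mathbb 1-\mathbb 1)/N$ and $m_t=(Z_t+\beta_tB_t)^\top d_t$, we obtain

$$
\bar x_{t+1}=\bar x_t+\beta_t(\bar b_t-H_t\bar x_t)+m_t-\beta_tH_tZ_t^\top d_t.
$$

The last term is $o(\beta_t)$. By (a.1) and (a.3), $\mathbb E_td^i_t=0$ and $\mathbb E_t[d^i_tb^i_t]=0$, so $\mathbb E_tm_t=0$. Also $\mathbb E\|m_t\|^2\le c(\zeta_t^2+\beta_t^2)$, which is summable. Hence $\sum_tm_t$ converges almost surely, proving (5.1). ∎

The third lemma handles the dependence between samples.

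**Lemma 5.3.** *Let $\xi_t$ be $\mathcal F_{t+1}$-measurable and bounded by a deterministic constant. Let $\gamma_t$ be deterministic and square summable. For every $n\ge0$, the series $\sum_{t\ge n}\gamma_t(\xi_t-\mathbb E_{t-n}\xi_t)$ converges almost surely. In particular, $\xi_t\approx\mathbb E_{t-n}\xi_t$.*

*Proof.* Along each residue class modulo $n+1$, the partial sums form an $L^2$-bounded martingale. ∎

The theorem now follows in two steps.

**Step 1.** We show that $H_\theta\succeq2\kappa$ for some $\kappa>0$, which also makes $x_\theta$ well defined. This is clear for $\mu$, and for $\lambda$ it follows from Assumption 4.4 and $\nu_\theta>0$. For $\omega$, put $V=x^\top\phi$. Then

$$
x^\top H(y,y')x=\tfrac12\big[V(y)-V(y')\big]^2+\tfrac12V(y)^2-\tfrac12V(y')^2.\tag{5.3}
$$

By stationarity, $x^\top H_\theta x=\frac12\mathbb E^\theta\big[(V(Y)-V(Y'))^2\big]$. By irreducibility this vanishes only when $V$ is constant, which forces $x=0$ by Assumption 4.4. The same argument applies to $v$.

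**Step 2.** The error $e_t=\bar x_t-x_\theta$ satisfies the recursion of Lemma 5.1 with input $u_t-H_tx_\theta$. Define

$$
\Delta(\theta,y,y')=b(\bar R(y),J(\theta),y)-H(y,y')x_\theta,\qquad\Delta_t=\Delta(\theta,Y_t,Y_{t+1}),
$$

so that $\mathbb E^\theta\Delta(\theta,Y,Y')=0$. We treat the block $\mu$ first, where $b$ does not depend on $\mu$. For the other blocks we may then use $\bar\mu_t\to J(\theta)$. In both cases, Lemmas 5.2 and 5.3 give, for every $n$,

$$
u_t-H_tx_\theta\approx b(\bar R(Y_t),\bar\mu_t,Y_t)-H_tx_\theta\approx\Delta_t\approx\mathbb E_{t-n}\Delta_t,
\qquad H_t\approx\mathbb E_{t-n}H_t.
$$

Since $P_\theta^n(y,\cdot)\to\nu_\theta$ for every $y$, there are numbers $\varepsilon_n\to0$ such that, for all $t\ge n$,

$$
\|\mathbb E_{t-n}\Delta_t\|\le\varepsilon_n,\qquad\|\mathbb E_{t-n}H_t-H_\theta\|\le\varepsilon_n.\tag{5.4}
$$

Once $\varepsilon_n\le\kappa$, Lemma 5.1 gives $\limsup_t\|e_t\|\le\varepsilon_n/\kappa$ almost surely. Letting $n\to\infty$ proves $\bar x_t\to x_\theta$. For shared blocks, Lemma 5.2 transfers this limit to every agent. This completes the proof of Theorem 4.6. ∎

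### 5.2 Proof of Theorem 4.7

By Cramer's rule, $\nu_\theta$, $H_\theta$ and $x_\theta$ are rational functions of the numbers $\pi_\theta(s,a)$, with denominators that do not vanish on $\Theta$. They are therefore Lipschitz on $\Theta$, and $g$ and $h$ are continuous. By compactness, one $\kappa>0$ satisfies $H_\theta\succeq2\kappa$ for all $\theta$.

**Step 1.** We first bound the critics. We cannot yet assume that the policy moves slowly, because the size of the actor step depends on them.

Let $D_t=\frac12\phi(Y_t)\phi(Y_t)^\top$ for $\omega$, define $D_t$ likewise with $\varphi$ for $v$, and let $D_t=0$ for $\mu$ and $\lambda$. The matrix $H'_t=H_t-D_t+D_{t+1}$ is a function of $(Y_t,Y_{t+1})$ whose stationary mean under any $\theta$ is $H_\theta$. By (5.3), $H'_t\succeq0$ on every transition. Moreover,

$$
\beta_t(H_t-H'_t)=\beta_tD_t-\beta_{t+1}D_{t+1}+(\beta_{t+1}-\beta_t)D_{t+1},
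$$

so $H_t\approx H'_t$ by Assumption 4.5(b).

Let $\epsilon=\min_{\theta,s,a}\pi_\theta(s,a)>0$. However the policy changes, we have

$$
\mathbb P(Y_{t+1}=y'\mid\mathcal F_t)\ge\epsilon P_{\theta_0}(Y_t,y').
$$

Choose $m$ such that every row of $P_{\theta_0}^m$ is at least $\nu_{\theta_0}/2$ entrywise. Then

$$
\mathbb P(Y_t=y,\ Y_{t+1}=y'\mid\mathcal F_{t-m})\ge\tfrac12\epsilon^{m+1}\nu_{\theta_0}(y)P_{\theta_0}(y,y').
$$

Since $H'_t\succeq0$, it follows that $\mathbb E_{t-m}H'_t\succeq\epsilon^{m+1}\kappa$. Lemma 5.3 gives $H_t\approx\mathbb E_{t-m}H'_t$. Applying Lemma 5.1 to (5.1), with $\hat u_t=\bar b_t$, shows that $\bar x_t$ is bounded. Lemma 5.2 then bounds each $x^i_t$ in a shared block, and the $\mu^i_t$ were bounded in its proof.

**Step 2.** We next extend (5.4) to the moving policy. Let $\Lambda_t$ be one plus the largest norm of a critic variable at time $t$. The updates give $\Lambda_{t+1}\le c\Lambda_t$ and $\|\theta_{t+1}-\theta_t\|\le2\alpha_t\|g_t\|\le c\alpha_t\Lambda_t$. Thus, for fixed $n$,

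$$
\max_{0\le j\le n+1}\|\theta_{t+j}-\theta_t\|\le c_n\Lambda_t\sup_{k\ge t}\alpha_k.
$$

This bound is $\mathcal F_t$-measurable, and it tends to zero by Step 1. Each of the next $n+1$ conditional transition laws therefore differs from the corresponding row of $P_{\theta_t}$ by at most an $\mathcal F_t$-measurable $o(1)$. For any continuous function $\xi(\theta,y,y')$, uniform continuity gives

$$
\mathbb E_t\,\xi(\theta_{t+n},Y_{t+n},Y_{t+n+1})=\sum_{y,y'}P^n_{\theta_t}(Y_t,y)P_{\theta_t}(y,y')\,\xi(\theta_t,y,y')+o(1).
$$

Every row of every $P_\theta^m$ dominates $\epsilon^m\nu_{\theta_0}/2$. Hence $P_\theta^m$ contracts total variation by the factor $1-\epsilon^m/2$, and $P_\theta^n(y,\cdot)\to\nu_\theta$ uniformly in $\theta$. Since also $\theta_{t+n}-\theta_t\to0$, we conclude that

$$
\lim_{n\to\infty}\limsup_{t\to\infty}\big\|\mathbb E_{t-n}\,\xi(\theta_t,Y_t,Y_{t+1})-\mathbb E^{\theta_t}\xi(\theta_t,Y,Y')\big\|=0\quad\text{a.s.}\tag{5.5}
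$$

Now put $e_t=\bar x_t-x_{\theta_t}$. It satisfies the recursion of Lemma 5.1 with input

$$
u_t-H_tx_{\theta_t}-(x_{\theta_{t+1}}-x_{\theta_t})/\beta_t.
$$

The last term is $O(\alpha_t/\beta_t)=o(1)$. As in Step 2 of §5.1, treating $\mu$ first, this input is $\approx\mathbb E_{t-n}\Delta(\theta_t,Y_t,Y_{t+1})$. Apply Lemma 5.1 with $\hat H_t=\mathbb E_{t-n}H_t$, and use (5.5) for $\xi=\Delta$ and $\xi=H$ in place of (5.4). This gives $e_t\to0$, which with Lemma 5.2 proves (i).

By (i), $g_t=\xi_t+o(1)$, where $\xi_t=g(\theta_t,Y_t,Y_{t+1})$. The series $\sum_t\alpha_t(\xi_t-\mathbb E_{t-n}\xi_t)$ converges by Lemma 5.3. The upper limit of the supremum in (ii) is therefore at most $T\limsup_t\|\mathbb E_{t-n}\xi_t-h(\theta_t)\|$. By (5.5), this tends to zero as $n\to\infty$, proving (ii).

**Step 3.** The rest of the argument is deterministic. Write

$$
\theta_{t+1}=\theta_t+\alpha_t(g_t-z_t),\tag{5.6}
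$$

where $z_t$ is a normal at $\theta_{t+1}$ and $\|z_t\|\le\|g_t\|$. Since $g_t$ is bounded, $\theta(\cdot)$ is Lipschitz. The Arzelà–Ascoli theorem gives the subsequences in (iii), and their limits are Lipschitz paths in $\Theta$.

Let a limit path $\vartheta$ be differentiable at $\tau>0$. Abbreviate $\theta=\vartheta(\tau)$, $\dot\vartheta=\dot\vartheta(\tau)$ and $h=h(\theta)$, and let $w$ be a tangent at $\theta$. Sum (5.6) over the steps that approximate $[\tau,\tau+\delta]$, and pass to the limit using (ii). The normals involved are based within $O(\delta)$ of $\theta$, so regularity gives

$$
w^\top\Big[\int_\tau^{\tau+\delta}h(\vartheta(s))\,ds-\vartheta(\tau+\delta)+\vartheta(\tau)\Big]\le o(\delta).
$$

Thus $w^\top(h-\dot\vartheta)\le0$. Both $\dot\vartheta$ and $-\dot\vartheta$ are tangents, so $\dot\vartheta^\top(h-\dot\vartheta)=0$. Every tangent $w$ consequently satisfies

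$$
\|h-w\|^2\ge\|h-\dot\vartheta\|^2+\|w-\dot\vartheta\|^2.\tag{5.7}
$$

Let $w$ be a cluster point of the bounded quotients in (4.1). It is a tangent. Since $\Gamma(\theta+\delta h)$ is at least as close to $\theta+\delta h$ as $\vartheta(\tau+\delta)$ is, we have $\|h-w\|\le\|h-\dot\vartheta\|$. By (5.7), $w=\dot\vartheta$. This proves (iii).

**Step 4.** Necessity in (iv) is immediate. For sufficiency, let $\mathcal K$ be the stable set, and take a limit path starting at a cluster point in its basin. This path approaches $\mathcal K$ and consists of cluster points of the iterates. Hence $\liminf_t\operatorname{dist}(\theta_t,\mathcal K)=0$.

Suppose that $\limsup_t\operatorname{dist}(\theta_t,\mathcal K)>\eta>0$. Choose $\delta\in(0,\eta)$ so that solutions starting within distance $\delta$ of $\mathcal K$ stay at distance less than $\eta$ and approach $\mathcal K$. There are arbitrarily late intervals on which the distance from $\theta(\cdot)$ to $\mathcal K$ passes from $\delta$ to $\eta$ without falling below $\delta$.

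A limit path taken from their left endpoints starts at distance $\delta$. Passing to a subsequence, the lengths of the intervals either converge or tend to infinity. In the first case the path reaches distance $\eta$, and in the second it never comes closer than $\delta$. Both contradict the choice of $\delta$. ∎

## 6 Conclusions

The convergence of the decentralized critics rests on all agents using the same matrix $H_t$. This closes the recursion for their disagreement and leaves one linear recursion, which a change of variables controls. With the identity (5.3), the same argument also covers a moving policy. The actor follows its projected ODE, but whether it converges depends on that ODE, and hence on the features.

## A Counterexamples to Unconditional Convergence of the Actor

Take one agent with $C_t=1$. Let $\mathcal S=\{0,1\}$, let the next state always be uniform, and put $\varphi(s)=s$. Let the policy be independent of the state, and let the deterministic reward $R$ and the features $\phi=f$ depend only on the action. The targets then solve

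$$
\operatorname{Cov}^\theta(\phi)\,\omega_\theta=\operatorname{Cov}^\theta(\phi,R),\qquad\mathbb E^\theta[\phi\phi^\top]\,\lambda_\theta=\mathbb E^\theta[R\phi].
$$

Since the score has mean zero, $h(\theta)=(\nabla_\theta\mathbb E^\theta\phi^\top)\,x_\theta$, with $x=\omega$ in Algorithm 1 and $x=\lambda$ in Algorithm 2. With any admissible stepsizes, both examples below satisfy all the assumptions of [Z], including its requirement that $\Theta$ contain a local minimum of $J$.

**Example A.1 (stable equilibria exist but are missed).** Let $\mathcal A=\{0,1\}$, $R(a)=\phi(a)=a$, $\Theta=[-1,1]$, and $\pi_\theta(1)=\frac12+\frac14\theta^2$. Then $\omega_\theta=\lambda_\theta=1$ and $h(\theta)=\theta/2$, so the asymptotically stable equilibria are $\pm1$. The score vanishes at $0$. Hence $\theta_0=0$ gives $\theta_t=0$ for all $t$.

**Example A.2 (no convergence from any initial point).** Let an action be $(p,q)\in\{\pm1\}^2\times\{\pm1\}$, with $\phi=p$ and $R=q$. Write $\theta^\perp$ for the rotation of $\theta\in\mathbb R^2$ by a right angle. On the regular set $\Theta=\{\frac18\le\|\theta\|\le\frac14\}$, define

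$$
\pi_\theta(p,q)=\tfrac18\big(1+p^\top\theta+q\,p^\top\theta^\perp\big)>0.
$$

Direct summation gives

$$
\mathbb E^\theta\phi=\theta,\qquad\mathbb E^\theta[\phi\phi^\top]=I,\qquad J(\theta)=0,\qquad\mathbb E^\theta[R\phi]=\theta^\perp.
$$

Thus $\omega_\theta=\lambda_\theta=\theta^\perp$, and (4.1) is the rotation $\dot\theta=\theta^\perp$, which has no equilibrium in $\Theta$. A convergent sequence $\theta_t$ would have a constant limit path. By Theorem 4.7(iii), the iterates therefore almost surely fail to converge.

## References

Bianchi, P., Fort, G. and Hachem, W. (2013). Performance of a distributed stochastic approximation algorithm. *IEEE Trans. Inform. Theory* 59. arXiv:1203.1505.

Borkar, V. S. and Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38.

Doan, T. T., Maguluri, S. T. and Romberg, J. (2019). Finite-time performance of distributed temporal difference learning with linear function approximation. arXiv:1907.12530.

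Harris, W. A. and Lutz, D. A. (1974). On the asymptotic integration of linear differential systems. *J. Math. Anal. Appl.* 48.

Konda, V. R. and Tsitsiklis, J. N. (2003). On actor-critic algorithms. *SIAM J. Control Optim.* 42.

Kouritzin, M. A. (1996). On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory* 42.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

Lin, Y., Gupta, V. and Liu, J. (2021). Finite-time error bounds for distributed linear stochastic approximation. arXiv:2111.12665.

Liu, R. and Olshevsky, A. (2020). Temporal difference learning as gradient splitting. arXiv:2010.14657.

Liu, X., Xie, Z. and Zhang, S. (2026). Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson-Moreau drift. arXiv:2605.07104.

Mahadevan, V., Chen, C., Liu, S. D. and Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

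McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Ann. Probab.* 3.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Qian, X., Xie, Z., Liu, X. and Zhang, S. (2024). Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise. arXiv:2411.13711.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Singh, R., Borkar, V. S. and Moulines, E. (2026). Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.

Sun, J., Wang, G., Giannakis, G. B., Yang, Q. and Yang, Z. (2019). Finite-sample analysis of decentralized temporal-difference learning with linear function approximation. arXiv:1911.00934.

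Tsitsiklis, J. N. and Van Roy, B. (1999). Average cost temporal-difference learning. *Automatica* 35.

Walk, H. and Zsidó, L. (1989). Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.* 139.

Wang, I.-J., Chong, E. K. P. and Kulkarni, S. R. (1996). Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. *Adv. Appl. Probab.* 28.

[Z] Zhang, K., Yang, Z., Liu, H., Zhang, T. and Başar, T. (2018). Fully decentralized multi-agent reinforcement learning with networked agents. arXiv:1802.08757.

Zhang, S. (2025). Towards formalizing reinforcement learning theory: A Robbins-Siegmund approach. arXiv:2511.03618.
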